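# Derivative-free root-finding with the best possible error constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iteration without memory that uses $n\ge2$ function values has order at most $2^{n-1}$, and many families reach this order. We determine how small their error constants can be. First, every continuous bound on the error constant of a deterministic derivative-free method is matched by the Kung–Traub family with polynomial weights, with arbitrarily small loss on compact sets of Taylor coefficients. Second, for Pick (operator monotone) functions on $(0,\infty)$, the least worst-case constant for the relative error is exactly $6\sqrt3\,(12\sqrt3)^{-2^{n-2}}$. It is attained by a family that converges on this class from every starting point. The underlying scheme encloses the zero. Once the ends of the enclosure are within a factor 180, it needs at most one evaluation more than the deterministic worst-case optimum, at every tolerance. Arithmetic is exact, and only function evaluations are counted.

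## 1. INTRODUCTION

Derivative-free iterations are usually compared by their order and efficiency index. These measures cannot separate methods of optimal order. What remains to compare is the error constant and the set of admissible starting points. This paper asks which method is best in these respects.

We consider real analytic functions $f$ on $(0,\infty)$ with a marked simple zero $\alpha$. An *$n$-point method*, $n\ge2$, is a deterministic rule $T$ which, given $x>0$, chooses $x_0,\dots,x_{n-1}>0$ in turn and returns $T_f(x)$. Each choice depends only on $x$ and on the values $y_j=f(x_j)$ already obtained. No continuity of the rule is assumed. With $N=2^{n-1}$, the error constant is

$$C_T(f)=\limsup_{x\to\alpha}\frac{|T_f(x)-\alpha|}{|x-\alpha|^{N}}.\tag{1.1}$$

Our first result reduces the optimization of (1.1) over all such rules to a choice of polynomial weight functions.

To single out a best method, one needs a class of functions. We use the class $\mathcal P$ of nonconstant real functions on $(0,\infty)$ that extend holomorphically to $\mathbb C\setminus(-\infty,0]$ and map the upper half-plane $\mathbb H$ into itself. These *Pick functions* have positive derivative, and their definition involves no numerical bounds. They include $\log t-c$, the functions $t^p-c$ with $0<p\le1$, and the secular functions $c-\sum w_i/(t+s_i)$ with $w_i>0$, $s_i\ge0$. If $F$ is real on the real axis and univalent in a disc of radius $R$ about a real point $\zeta$, then one of the functions

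$$\pm F\Big(\zeta+R\,\frac{\sqrt t-1}{\sqrt t+1}\Big)$$

lies in $\mathcal P$. Thus every real analytic equation takes this form near a simple zero.

We prove that the least possible value of $\sup_{f\in\mathcal P}\alpha^{N-1}C_T(f)$ is

$$K_n=6\sqrt3\,\big(12\sqrt3\big)^{-2^{n-2}}.\tag{1.2}$$

The factor $\alpha^{N-1}$ converts absolute errors into relative ones. We also prove a non-asymptotic form of this law.

Section 2 reviews earlier work and the facts we use. Section 3 contains the families, the theorems and their proofs. Section 4 evaluates the bounds, and Section 5 concludes.

## 2. LITERATURE REVIEW

Steffensen's quadratic method [13] is

$$T_f(x)=x-\frac{f(x)^2}{f(x+f(x))-f(x)}.\tag{2.1}$$

Kung and Traub [8] reached order $2^{n-1}$ with

$$x_0=x,\qquad x_1=x+\beta f(x),\qquad x_k=I_k(0)\quad(2\le k\le n),\tag{2.2}$$

where $I_k$ is the polynomial of degree less than $k$ with $I_k(y_j)=x_j$ for $j<k$. They conjectured that this order is maximal. Woźniakowski [14] proved it for Hermitian information, which includes function values. Colbrook [4] recently proved it for arbitrary derivative evaluations and arbitrary rules. These theorems determine the exponent in (1.1), but not the best constant.

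Many later families modify such steps by weight functions. Our starting point is the paper of Soleymani [12], which obtains four-point families of order seven in this way. It leaves free parameters in their error equations, and adds a bisection step to secure global convergence.

Worst-case root-finding was studied by Gross and Johnson [6] for convex functions, and recently in [15] for monotone concave functions with supergradient information. Micchelli and Miranker [9] narrowed the interval of uncertainty by using the envelope of all functions that fit the data and satisfy a derivative bound. We apply their principle to $\mathcal P$. Oliveira and Takahashi [10] combined the guarantee of bisection with superlinear convergence. Rational models are standard for secular equations [3]. The interpolation theory and the two-sided rational bounds in Lemma 3.2 are classical [1, 7].

We use the following facts from [7, 11]. Let $\mathcal S$ consist of the functions holomorphic on $\mathbb C\setminus(-\infty,0]$ with $h\ge0$ on $(0,\infty)$ and $\operatorname{Im}h\le0$ on $\mathbb H$. These are exactly the functions

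$$h(t)=c+\int_{[0,\infty)}\frac{d\mu(s)}{t+s},\qquad c\ge0,\quad\mu\ge0,\quad\int\frac{d\mu(s)}{1+s}<\infty.\tag{2.3}$$

The map $h\mapsto1/(th)$ permutes $\overline{\mathcal S}=\mathcal S\cup\{\infty\}$. The members of $\mathcal P$ with $f(x)=y$ are exactly the functions $y+(t-x)h(t)$ with $0\ne h\in\mathcal S$.

Consequently, with $e=t/\alpha-1$, the members of $\mathcal P$ that vanish at $\alpha$ are

$$f=c\int_{[0,1]}\frac{e\,d\mu(\lambda)}{1+\lambda e}=c\,(e-m_1e^2+m_2e^3-\cdots),\tag{2.4}$$

where $c>0$ and $\mu$ is now a probability measure with moments $m_j$. The interior of the set of vectors $(m_1,\dots,m_{n-1})$ is parametrized homeomorphically by the *canonical moments* $(p_1,\dots,p_{n-1})\in(0,1)^{n-1}$. They satisfy [5, Chapter 1]

$$m_k=m_k^-(p_1,\dots,p_{k-1})+p_k\prod_{j<k}p_j(1-p_j),\tag{2.5}$$

where $m_k^-$ is the least value of $m_k$ compatible with the earlier moments.

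## 3. DERIVATIVE-FREE FAMILIES WITH THE BEST CONSTANTS

Write the local inverse of $f$ as $g(y)=\alpha+g_1y+g_2y^2+\cdots$, and call $Jf=(\alpha,g_1,\dots,g_n)$ the *jet* of $f$. Let $U_{\mathcal P}$ be the open set of jets of functions (2.4) with interior moment vector.

We first insert polynomial weights $G_1\not\equiv0,G_2,\dots,G_n$ into (2.2). Starting from $x_0=x$, put

$$x_k=I_k(0)+(-1)^kG_k\big(x_0,g[y_0,y_1],\dots,g[y_0,\dots,y_{k-1}]\big)\,y_0\cdots y_{k-1},\qquad1\le k\le n,\tag{3.1}$$

and return $x_n$. The divided differences are computed from $g(y_j)=x_j$. Here and below, a scheme stops if it finds the zero exactly. Set $\nu_k=2^{n-1-k}$ for $k<n$, $\nu_n=1$, and

$$C_G=\prod_{k=1}^n\left(\frac{|g_k-G_k(\alpha,g_1,\dots,g_{k-1})|}{|g_1|^k}\right)^{\nu_k}.\tag{3.2}$$

**Theorem 3.1.**

(i) *The family (3.1) has error constant $C_G(Jf)$.*

(ii) *Let $U$ be an open set of jets and let $\Phi:U\to[0,\infty)$ be continuous. Suppose that an $n$-point method $T$ satisfies $C_T(f)\le\Phi(Jf)$ whenever $Jf\in U$. Then, for every compact $E\subset U$ and every $\eta>0$, there are polynomial weights with $C_G\le\Phi+\eta$ on $E$. If $U=U_{\mathcal P}$, the hypothesis is needed only for $f\in\mathcal P$.*

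*Proof.* We have $\alpha-I_k(0)=(-1)^kg[y_0,\dots,y_{k-1},0]\,y_0\cdots y_{k-1}$. Hence

$$|x_k-\alpha|=\Big(\frac{|g_k-G_k|}{|g_1|^k}+o(1)\Big)\prod_{j<k}|x_j-\alpha|.$$

Together with $G_1\not\equiv0$, this shows that the nodes are distinct for $x$ near $\alpha$, and (i) follows by induction. We prove (ii) in four steps, with $\Psi=\Phi+\eta/2$.

*Step 1: either the weights exist, or a finite tree obstructs them.* Let $E_k$ be the projection of $E$ onto $(\alpha,g_1,\dots,g_k)$. Define $B_n=1/\Psi$ on $E$ and

$$B_{k-1}=\inf_{G\in\mathbb R}\ \max_{g_k}\Big(\frac{|g_k-G|}{|g_1|^k}\Big)^{\nu_k}B_k\quad\text{on }E_{k-1},$$

where the maximum is over the fibre of $E_k$. By compactness, each $B_k$ is bounded and upper semicontinuous.

Suppose that $B_0\le1$ everywhere. Fix $\lambda>1$ with $\lambda\Psi\le\Phi+\eta$ on $E$. Let $D_k$ be the product of the first $k$ factors of (3.2), with $D_0=1$. Assume that $G_1,\dots,G_{k-1}$ have been chosen with $D_{k-1}B_{k-1}<\lambda$. At each point of $E_{k-1}$, some constant $G_k$ gives $D_kB_k<\lambda$ on its fibre, and hence on nearby fibres. This condition is convex in $G_k$. A partition of unity gives a continuous choice, and the Weierstrass theorem gives a nonzero polynomial one. At $k=n$ we obtain (ii).

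It remains to exclude $B_0(\alpha)>1$. If $B_{k-1}>\lambda>0$ at some point, the closed intervals

$$\big\{G:\ (|g_k-G|/|g_1|^k)^{\nu_k}B_k\le\lambda\big\},$$

indexed by its fibre, have empty intersection. Each is compact or is the whole line, so two of them are disjoint. This yields two points of the fibre, marked $\pm$, and numbers $\theta_k^\pm>0$ with $B_k^\pm>\lambda/(\theta_k^\pm)^{\nu_k}$ and

$$\theta_k^+|g_1^+|^k+\theta_k^-|g_1^-|^k<|g_k^+-g_k^-|.\tag{3.3}$$

Starting with $\lambda=1$ and repeating, we obtain a binary tree of depth $n$ with root $\alpha$. Siblings satisfy (3.3), and along the path to each leaf

$$\prod_{k=1}^n\theta_k^{\nu_k}>\Psi(\text{leaf}).\tag{3.4}$$

*Step 2: from pointwise to locally uniform bounds.* This step adapts the diagonal construction of [2, 4]. Enumerate the positive rationals as $s_1,s_2,\dots$. Let $X$ be the Banach space of functions

$$\beta_0+\sum_{i\ge1}2^{-i}\beta_i\,\frac{(1+s_i)(t-1)}{t+s_i},$$

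with norm $\sup_i|\beta_i|$. Convergence in $X$ implies locally uniform convergence in the slit plane. For a finite set $Z\subset(0,\infty)$ put

$$W(t)=\prod_{\zeta\in Z}(t-\zeta)\Big/\prod_{i\le|Z|+n}(t+s_i).$$

By partial fractions, $Wq\in X$ for every polynomial $q$ of degree at most $n$.

Let $\mathcal O$ consist of the $f\in X$ with a marked simple zero $\alpha_f$ and $Jf\in U$. In the Pick case we also require $\inf_{i\ge1}\beta_i>0$, so that $\mathcal O\subset\mathcal P$. The marked zero and the jet vary continuously under small perturbations in $X$, and such perturbations stay in $\mathcal O$.

The set $J(\mathcal O)$ is dense in $U$. In the general case the functions $Wq$ realize every jet. In the Pick case, approximate the measure in (2.4) by finitely many atoms at points $\alpha/(\alpha+s_i)$, and then increase all the $\beta_i$ slightly.

Call a pair $(\varphi,x)$, with $\varphi\in\mathcal O$ and $x\ne\alpha_\varphi$, *bad* if the run of $T$ does not evaluate at $\alpha_\varphi$ and

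$$|T_\varphi(x)-\alpha_\varphi|>\Psi(J\varphi)\,|x-\alpha_\varphi|^N.$$

Call $f\in\mathcal O$ *tame* if there are a finite $Z\not\ni\alpha_f$ and $\delta>0$ such that no pair with $\|\varphi-f\|<\delta$, $\varphi=f$ on $Z$ and $|x-\alpha_f|<\delta$ is bad.

Tame functions are dense in $\mathcal O$. Otherwise some small closed ball contains none. Start from its centre $f_0$ and $Z_0=\emptyset$. Given $f_i$, $Z_i\not\ni\alpha_{f_i}$ and a small $\delta_i$, choose a bad pair $(f_{i+1},\xi_{i+1})$ that violates tameness with these parameters. Form $Z_{i+1}$ by adding the nodes of this run to $Z_i$. It does not contain $\alpha_{f_{i+1}}$ if $\delta_i$ is small. The pair stays bad under small changes of $f_{i+1}$ that vanish on $Z_{i+1}$, since the run is unchanged. If the $\delta_i$ decrease fast enough, the $f_i$ converge to a function $f$ in the ball for which every $(f,\xi_i)$ is bad and $\xi_i\to\alpha_f$. Then $C_T(f)\ge\Psi(Jf)$, contrary to the hypothesis.

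*Step 3: a tree of tame functions.* If $f$ is tame with the set $Z$, so is $f+Wq$ for small $q$. Since $W(\alpha_f)\ne0$, these functions realize all jets near $Jf$. The jets of tame functions therefore form an open dense subset of $U$.

By the Kuratowski–Ulam theorem, an open dense set has open dense sections over a dense set of first coordinates. Applying this one coordinate at a time, we move the tree slightly so that all leaves are jets of tame functions $f_\sigma$, $\sigma\in\{\pm\}^n$. The strict inequalities (3.3) and (3.4) persist. The $f_\sigma$ have a common zero, again called $\alpha$. If $\sigma$ and $\sigma'$ first differ at position $k\ge2$, series inversion gives

$$f_{\sigma'}(t)-f_\sigma(t)=\pm\frac{g_k^+-g_k^-}{g_1^{k+1}}(t-\alpha)^k+O\big((t-\alpha)^{k+1}\big).\tag{3.5}$$

*Step 4: a bad pair.* Form $W$ from the union of the sets $Z$ of all the $f_\sigma$. We start $T$ at $x=\alpha$ and construct functions $\varphi=f_\sigma+Wq$ with $q\to0$ as a parameter $\tau\to0$. It suffices to make $(\varphi,\alpha)$ bad, since this contradicts tameness.

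Write $e_j=|x_j-\alpha_\varphi|$, $N_0=1$ and $N_j=2^{j-1}$ for $j\ge1$. Along the path $\sigma$, put $\pi_1=1$ and $\pi_{k+1}=\theta_k\pi_k^2$. For $k=2,\dots,n$ we arrange, with some $\varepsilon\asymp\tau$, that

$$|\alpha-\alpha_\varphi|\sim\varepsilon,\qquad e_j\ge\text{const}\cdot\varepsilon^{N_j}\ \ (j<k),\qquad e_0\cdots e_{k-1}\ge(\pi_k-o(1))\,\varepsilon^{N_k}.\tag{3.6}$$

The node $x_0$ is independent of $\tau$. If $x_0=\alpha$, compare the functions $f_\sigma+\tau W$ for two leaves with different $\sigma_1$. They produce the same $x_1$, and their zeros are $\alpha-\tau W(\alpha)g_1^\pm+o(\tau)$. By (3.3), one of them has $e_1\ge\theta_1e_0$. If $x_0\ne\alpha$, compare $f_\sigma\pm\tau W(t)(t-x_0)$. Their zeros lie on opposite sides of $\alpha$, so one of them has $e_1\ge|\alpha-\alpha_\varphi|$, while $e_0$ stays bounded below. In both cases (3.6) holds for $k=2$.

Assume (3.6), and let $x_k$ be the next node, or the output if $k=n$. The polynomial $\omega(t)=\prod_{j<k}(t-x_j)/(\alpha+x_j)$ has bounded coefficients. We construct $\tilde\varphi$ with the same values as $\varphi$ at $x_0,\dots,x_{k-1}$.

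If $|\omega(\alpha_\varphi)|\ge\varepsilon^{N_k-1/2}$, take

$$\tilde\varphi=\varphi+\varepsilon^{N_k-1/4}\,W\omega/\omega(\alpha_\varphi).$$

The perturbation tends to zero, and the distance between the two zeros has exact order $\varepsilon^{N_k-1/4}$.

Otherwise, (3.6) forces $e_j=O(\varepsilon^{1/2})$ for all $j<k$. Reverse the $k$th sign of $\sigma$ to obtain $\sigma'$. Let $q^*$, of degree less than $k$, interpolate $(f_{\sigma'}-f_\sigma)/W$ at these nodes, counted with multiplicity. By (3.5), $q^*\to0$. Take $\tilde\varphi=f_{\sigma'}+W(q-q^*)$. The interpolation remainder and (3.5) give

$$|\alpha_{\tilde\varphi}-\alpha_\varphi|=\Big(\frac{|g_k^+-g_k^-|}{|g_1|^k}+o(1)\Big)e_0\cdots e_{k-1}\ge(\theta_k^++\theta_k^-)\,e_0\cdots e_{k-1}.$$

In either case, one of the two functions has $e_k\ge(\theta_k\pi_k-o(1))\varepsilon^{N_k}$, and we keep it. The zero moves by $O(\varepsilon^{N_k-1/2})=o(\varepsilon^{N_{k-1}})$, so the earlier estimates persist and the induction continues. Finally, $\theta_n\pi_n=\prod_k\theta_k^{\nu_k}$. By (3.4), the last pair is bad for small $\tau$. ∎

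We now construct a scheme for $\mathcal P$. Start with $P_1=y_0$, $Q_1=t-x_0$, $R_1=1$ and $S_1=0$. After an evaluation at a new point $x_k$, $k\ge1$, put

$$\begin{cases}\gamma_k=\dfrac{y_kR_k(x_k)-P_k(x_k)}{Q_k(x_k)-y_kS_k(x_k)},\\[2mm] P_{k+1}=P_k+\gamma_kQ_k,\qquad Q_{k+1}=tP_k+\gamma_kx_kQ_k,\\ R_{k+1}=R_k+\gamma_kS_k,\qquad\ S_{k+1}=tR_k+\gamma_kx_kS_k.\end{cases}\tag{3.7}$$

**Lemma 3.2.** *Let $k\ge2$ and $0<\gamma_1,\dots,\gamma_{k-1}<\infty$. The members of $\mathcal P$ with the first $k$ given values are exactly*

$$f=\frac{P_k+Q_kh}{R_k+S_kh},\qquad h\in\overline{\mathcal S},\tag{3.8}$$

*and then $\gamma_k=h(x_k)$.*

*Proof.* We claim that, for $x,\gamma>0$, the members of $\mathcal S$ with $h(x)=\gamma$ are exactly

$$h=\gamma\,\frac{1+xh^*}{1+th^*},\qquad h^*\in\overline{\mathcal S}.\tag{3.9}$$

Such a function lies in $\mathcal S$, because $h/\gamma=1/(1+th^*)+x/(t+1/h^*)$. Conversely, the constant $\gamma$ corresponds to $h^*=0$. For nonconstant $h$, (2.3) gives

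$$m(t):=\frac{\gamma-h(t)}{t-x}=\int\frac{d\tilde\mu(s)}{t+s}$$

with a positive measure of mass at most $\gamma$. Hence $\gamma/m-t\ge0$ for $t>0$. The Cauchy–Schwarz inequality gives $\operatorname{Im}(\gamma/m)\ge\operatorname{Im}t$ on $\mathbb H$. Thus $h^*=1/(\gamma/m-t)$ lies in $\overline{\mathcal S}$, and it satisfies (3.9).

Repeated substitution of (3.9) into $f=y_0+(t-x_0)h$ proves (3.8). Moreover,

$$P_kS_k-Q_kR_k=\gamma_1\cdots\gamma_{k-1}\prod_{j<k}(x_j-t),\tag{3.10}$$

so (3.8) can be solved for $h(x_k)$. ∎

For $f\in\mathcal P$ we always have $0<\gamma_1<\infty$. If a later $\gamma_k$ is $0$ or $\infty$, then $f$ is determined. Call the data *regular* if Lemma 3.2 applies, no $y_j$ vanishes, and $P_k$ and $Q_k$ have positive zeros $a_k$ and $b_k$. Two values of opposite sign are regular.

The polynomials $R_k,S_k$ are positive on $(0,\infty)$, and $P_k/R_k$ and $Q_k/S_k$ lie in $\mathcal P$. So $a_k$ and $b_k$ are unique and simple, and they are distinct by (3.10). By (3.8), $f(t)$ is a weighted mean of these two functions, and every weight occurs. The possible zeros of $f$ therefore fill the closed interval between $a_k$ and $b_k$. We call it the *enclosure*. It contains no previous node. A further evaluation either determines the zero or gives regular data again.

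Our scheme is (3.7) with

$$x_k=\sqrt{a_kb_k},\qquad k\ge2.\tag{3.11}$$

Lengths and distances on $(0,\infty)$ are measured logarithmically from now on. Put

$$d_k=|\log(a_k/b_k)|,\qquad z_k=12\sqrt3/d_k,$$

with $d_k=0$ once the zero is determined.

**Theorem 3.3.** *Let $k$ values of $f\in\mathcal P$ form regular data.*

(i) *The step (3.11) gives $d_{k+1}\le\min\{d_k/2,\ d_k^2/16\}$. If $z_k\ge2$, it also gives $z_{k+1}\ge(z_k-1)^2+1$.*

(ii) *For every choice of $x_k>0$, some member of $\mathcal P$ with the same data gives $z_{k+1}\le z_k^2+7z_k$.*

*Proof.* We drop the index $k$ and write

$$r=-\frac PQ=\frac{t-a}{b-t}\,\chi(t),$$

where $\chi$ is rational and positive on $(0,\infty)$. The ends of the new enclosure solve $r(t)=\gamma$ and $tr(t)=\gamma x$. Replacing $r$ by $1/(tr)$ and $\gamma$ by $1/(\gamma x)$ interchanges these equations and the roles of $a$ and $b$.

Neither $r$ nor $tr$ takes a value $c\in[0,\infty]$ in $\mathbb H$. Otherwise, by (3.10), the function (3.8) with $h=c$ or $h=c/t$ would vanish in $\mathbb H$. This property survives the replacement above, so we may assume $a<b$.

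Choose $\arg r\in(0,2\pi)$ on $\mathbb H$. The sum $\arg r+\arg t$ never equals $2\pi$. Since $r'(a)>0$, we have $\arg r\in(0,\pi)$ near $a$. Hence the sum is less than $2\pi$ throughout $\mathbb H$. Apart from finitely many points, the boundary values of $\arg r$ are thus $0$ on $(a,b)$, $\pi$ on the rest of the positive axis, and in $[0,\pi]$ on the negative axis.

The bounded harmonic function $\arg\chi=\arg r-\arg\frac{t-a}{b-t}$ therefore vanishes on the positive axis and lies in $[-\pi,0]$ on the negative axis. The maximum principle gives $-\arg t\le\arg\chi\le0$. Differentiating at the positive axis, we get $-1\le t\chi'/\chi\le0$.

Put $L=d/2$, $t=\sqrt{ab}\,e^u$, $x=\sqrt{ab}\,e^\xi$ and $\ell(u)=\log r(t)$. On $(-L,L)$ we have shown that

$$\kappa-1\le\ell'\le\kappa,\qquad\kappa(u)=\tfrac12\coth\tfrac{L+u}2+\tfrac12\coth\tfrac{L-u}2.\tag{3.12}$$

The function $\kappa$ is even, convex and greater than one. The new ends $u_1,u_2$ satisfy

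$$\ell(u_2)=\log\gamma,\qquad\ell(u_2)-\ell(u_1)=u_1-\xi.\tag{3.13}$$

Since $\ell$ increases, $u_1$ lies between $\xi$ and $u_2$. Both (3.12) and the second equation of (3.13) are preserved by reflecting $u$ and changing the sign of $\ell$. Let $w=|u_2-u_1|=d_{k+1}$.

(i) Here $\xi=0$, and we may assume $0<u_1<u_2<L$. Thus $w\le d/2$. With $m=(u_1+u_2)/2$, convexity and (3.13) give $m-w/2\ge w(\kappa(m)-1)$, that is,

$$w\,\big(\kappa(m)-\tfrac12\big)\le m.$$

From $\sinh s\le se^{s^2/6}$ we obtain $\coth^2s\ge s^{-2}+2/3$ for $s>0$. By Cauchy–Schwarz, $\coth s\ge A/s+B$ whenever $A^2+\frac32B^2\le1$. With $v=L/m>1$, it follows that

$$z_{k+1}\ge Az^2H(v)-(1-2B)zv,\qquad H(v)=\frac{2v^3}{3\sqrt3\,(v^2-1)}\ge H(\sqrt3)=1.\tag{3.14}$$

The choice $B=1/2$, $A=\sqrt{5/8}$ gives $d_{k+1}\le d^2/\sqrt{270}\le d^2/16$. It also gives $z_{k+1}\ge\frac34z^2\ge z^2-2z+2$ for $2\le z\le4$.

For $z\ge4$, take $B=2/z$ and $A=1-6/z^2$. Then

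$$z_{k+1}\ge(z^2-6)H(v)-(z-4)v.$$

For $v\le2$, the right side is at least $z^2-2z+2$. For $v\ge2$ it increases with $v$, because

$$H'(v)=\frac2{3\sqrt3}\Big(1-\frac{v^2+1}{(v^2-1)^2}\Big)>\frac1{10},\qquad\frac{z^2-6}{10}>z-4.$$

(ii) A repeated node leaves $z$ unchanged. For a new node, assume $\xi\le0$ and choose $h\equiv\gamma$ so that $u_2=L/\sqrt3$. If $u_1\ge0$, then (3.12), (3.13) and $\coth s\le1+1/s$ give

$$u_2-w=u_1\le\ell(u_2)-\ell(u_1)\le w\kappa(u_2)\le w(1+3/L).$$

Hence $w\ge u_2/(2+3/L)$, which also holds if $u_1<0$. Equivalently, $z_{k+1}\le z^2+4\sqrt3\,z$. ∎

The two parts of Theorem 3.3 have the same leading term, which allows a comparison with every competing strategy. Fix regular data. Let $V_j$ be the infimum, over deterministic adaptive choices of $j$ further nodes, of the largest resulting enclosure length over all $f\in\mathcal P$ that fit the data. The minimax logarithmic error of an approximate zero is $V_j/2$.

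**Theorem 3.4.** *Let the data be regular, with $z=12\sqrt3/V_0\ge2$.*

(i) *There is $\varrho\in[z-1,z+4]$ such that*

$$\varrho^{2^j}-4\le\frac{12\sqrt3}{V_j}\le\varrho^{2^j}+1\qquad(j\ge0),$$

*and $V_{j+1}/V_j^2\to1/(12\sqrt3)$.*

(ii) *If the ends of the enclosure are within a factor 180, then $j+1$ steps of (3.11) always give length less than $V_j$, for every $j\ge0$.*

*Proof.* Put $Z_j=12\sqrt3/V_j$. Appending (3.11) to a nearly optimal $j$-step strategy gives $Z_{j+1}-1\ge(Z_j-1)^2$ and $Z_{j+1}\ge2Z_j$. Applying Theorem 3.3(ii) to the last step of an arbitrary strategy gives $Z_{j+1}+4\le(Z_j+4)^2$. Thus $(Z_j-1)^{2^{-j}}$ increases and $(Z_j+4)^{2^{-j}}$ decreases to a common limit $\varrho$, and (i) follows.

In (ii), $V_0\le\log180<3\sqrt3$, so $z\ge4$ and $(z-1)^2\ge z+4$. After $j+1$ steps, the scheme has reached a value of $z$ at least $(z-1)^{2^{j+1}}\ge(z+4)^{2^j}>Z_j$. ∎

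For wide brackets the scheme remains optimal up to a bounded number of evaluations, although it contains no separate bisection step.

**Theorem 3.5.** *Let $f\in\mathcal P$ be known to have a zero in $(A,B)$, where $D=\log(B/A)\ge1$, and let $0<\varepsilon\le1/10$. The least number of evaluations with which a deterministic strategy always confines the zero to an interval of length $\varepsilon$ is*

$$\log_2D+\log_2\log(1/\varepsilon)+O(1),$$

*with an absolute $O(1)$. The scheme (3.11), started at $A$ and $B$, achieves this bound.*

*Proof.* For the upper bound, use halving until $z_k\ge3$, and then the squaring of $z_k-1$.

For the lower bound, let the first two evaluations be at $A$ and $B$, at a cost of two. Put $m=\lfloor\log_2(D/13)\rfloor$. By Theorem 3.3(ii), it suffices to keep the length above $1/5$ for $\max\{m,2\}$ evaluations. If $m<2$, the answers $-1$ and $1$ leave length $2\log\cosh(D/2)>1/5$.

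Let $m\ge2$. We maintain an interval $I$ on which $1/2\le r\le2$, where the zeros of $f$ solve $h=r$. Every point of $I$ is then a possible zero. We may replace $h$ by $ch$ or $c/(th)$ with $c>0$, provided $r$ is changed in the same way. Put $M=2^{i+3}$ when $i$ of the $m$ evaluations remain after the current one.

At $A$, answer $-1$. After the replacement by $1/(tr)$, we have $r=1-A/t$, and we take $I=[M^2A,B]$. At a later new node $x$, the answer $h(x)=\gamma$ changes $r$ into $r^*=(r-\gamma)/(\gamma x-tr)$, by (3.9).

If $x$ is to the right of the logarithmic midpoint of $I$, take $\gamma=1/M$ and retain the points $t\le x/M^2$. Otherwise take $\gamma=M$ and retain the points $t\ge M^2x$. In the two cases, use as the new $r$

$$\gamma xr^*=r\,\frac{1-1/(Mr)}{1-Mrt/x},\qquad\text{respectively}\qquad\frac{\gamma}{tr^*}=r\,\frac{1-Mx/(rt)}{1-r/M}.$$

Each multiplier of $r$, and also the initial $r$, lies between $1-2/M$ and its reciprocal. Since $\prod_{i\ge0}(1-2^{-i-2})\ge1/2$, the invariant holds. Each step retains at least half the length of $I$, less $2\log M$. The final length is at least

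$$2^{-m}D-\sum_{i\ge0}2^{1-i}(i+3)\log2\ge13-16\log2>1.\qquad∎$$

Finally, we turn (3.11) into a family without memory.

**Algorithm 1.** One iteration with at most $n$ evaluations, from $x>0$.

1. Evaluate $f$ at $x_0=x$ and $x_1=x+f(x)^2$, and form $P_2,Q_2$.
2. Let $x^*$ be the positive zero of $P_2Q_2$ nearest to $x$, and put $\Delta(x)=|\log(x^*/x)|$.
3. If the data are not regular, or if $d_2>\Delta(x)$, return $x^*$.
4. Otherwise perform $n-2$ steps of (3.11) and return $\sqrt{a_nb_n}$.

**Theorem 3.6.** *Let $n\ge2$, and let $f$ range over the members of $\mathcal P$ with a zero $\alpha>0$.*

(i) *Algorithm 1 converges to $\alpha$ from every $x>0$, and satisfies $\alpha^{N-1}C_T(f)\le K_n$.*

(ii) *Every $n$-point method satisfies $\sup_f\alpha^{N-1}C_T(f)\ge K_n$.*

*Proof.* (i) The function $f$ lies between the increasing functions $P_2/R_2$ and $Q_2/S_2$, which both equal $f(x)$ at $x$. Hence $x^*$ exists and lies between $x$ and $\alpha$. Step 3 reduces $|\log(x/\alpha)|$ by $\Delta(x)$, and Step 4 at least halves it. Since $\Delta$ is bounded below by a positive number on each compact set avoiding $\alpha$, the iterates converge.

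The points $a_2$ and $b_2$ come from linear interpolation in $t$ and in $1/t$, respectively. Direct calculation gives

$$\frac{a_2}{b_2}=1-\frac{(a_2-x_0)(a_2-x_1)}{x_0x_1}.$$

As $e=x/\alpha-1\to0$, we have $x_1-x_0=O(e^2)$ and $a_2-\alpha=O(e^2)$. Therefore $d_2\sim e^2$ and $\Delta(x)\sim|e|$, so Step 4 is used. By Theorem 3.3(i), the logarithmic error is at most

$$d_n/2\le6\sqrt3\,(z_2-1)^{-2^{n-2}}=(K_n+o(1))\,|e|^N.$$

(ii) Suppose that the supremum $K$ is finite. Apply Theorem 3.1(ii) with $U=U_{\mathcal P}$ and $\Phi=K\alpha^{1-N}$. For large $M$, let $E$ be the finite set of jets with

$$\alpha=1,\qquad c\in\{1,M\},\qquad p_j=\tfrac12\pm\tfrac1{2\sqrt3}\ \ (j\le n-2),\qquad p_{n-1}\in\{\tfrac1M,1-\tfrac1M\}.$$

Given any weights, we choose a point of $E$ one coordinate at a time. One value of $c$ gives

$$|g_1-G_1|/|g_1|=|1-cG_1|\ge(M-1)/(M+1).$$

For $j\le n-2$ we have $p_j(1-p_j)=1/6$. By (2.4), (2.5) and series inversion, the two choices of $p_{k-1}$ give values of $g_k/g_1^k$ that differ by $6^{2-k}|p_{k-1}^+-p_{k-1}^-|$. For one of them, $|g_k-G_k|/|g_1|^k$ is at least half of this. Substituting in (3.2), and letting $\eta\to0$ and $M\to\infty$, we obtain

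$$K\ge\frac{6^{2-n}}2\prod_{k=2}^{n-1}\Big(\frac{6^{2-k}}{2\sqrt3}\Big)^{2^{n-1-k}}.$$

The right side equals $1/2$ for $n=2$. Passing from $n$ to $n+1$ squares it and divides it by $6\sqrt3$. It is therefore $K_n$. ∎

The polynomials $P_k,Q_k$ have degree at most $\lceil k/2\rceil$, and finding their zeros requires no evaluation of $f$. With four evaluations, as in [12], only square roots are needed.

## 4. NUMERICAL REPORTS

The tables evaluate the proved bounds and are not timing experiments. Table 1 lists (1.2).

**Table 1.** Best worst-case constants for the relative error on $\mathcal P$

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Order | 2 | 4 | 8 | 16 | 32 |
| $K_n$ | $0.5$ | $2.41\cdot10^{-2}$ | $5.57\cdot10^{-5}$ | $2.98\cdot10^{-10}$ | $8.57\cdot10^{-21}$ |

For comparison, apply the inverse interpolation steps of (2.2) to the Pick function $1-\alpha/t$. The remainder formula gives exactly

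$$1-x_k/\alpha=\prod_{j<k}(1-x_j/\alpha).$$

With the first two nodes of Algorithm 1, the resulting constant is $1$ for every $n$.

Table 2 concerns regular data and a target length $\varepsilon$. In each entry, the first number of further evaluations is necessary in the worst case for every deterministic strategy. The second is sufficient for (3.11). Both follow from Theorem 3.3.

**Table 2.** Necessary and sufficient numbers of evaluations

| Ratio of the ends | $\varepsilon=10^{-16}$ | $\varepsilon=10^{-100}$ | $\varepsilon=10^{-500}$ |
|---|---|---|---|
| 2 | 4, 4 | 7, 7 | 9, 9 |
| 10 | 4, 5 | 7, 7 | 9, 10 |
| 100 | 5, 5 | 7, 8 | 10, 10 |

As an illustration, take $f(t)=\sqrt t-2$, $x_0=1$ and $x_1=16$. The enclosures after two, three and four evaluations are approximately $[1.4545,\,6]$, $[3.8808,\,4.2938]$ and $[3.9993,\,4.0010]$.

## 5. CONCLUDING REMARKS

In the sense of Theorem 3.1, polynomial weights in the Kung–Traub family achieve every continuous error bound that a derivative-free method without memory can achieve. For Pick functions, the best worst-case constant is $K_n$ for every $n\ge2$, and it is compatible with convergence from every starting point. The same number $12\sqrt3$ governs the minimax enclosure after any number of evaluations.

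The lower bounds concern deterministic methods that use real function values. The sharpness of $K_n$ is proved for $\mathcal P$, not for its univalent subclass. We have not studied rounding errors, and we leave open whether derivative evaluations can lower the constant.
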